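\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,graphicx,natbib}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\ind}{\mathbf 1}
\newcommand{\mn}{\mathrm{mn}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}

\title{Minimax Estimation of Nonlinear Instrumental Variable Models:\\
$L_2$ Guarantees without Identification, Closedness or Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

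\begin{document}
\maketitle

\begin{abstract}
We study nonparametric estimation under a nonlinear conditional moment restriction, with instrumental variable (IV) quantile regression as the leading case. Existing $L_2$ rates require (1) a unique solution, (2) a first stage that captures the conditional mean of the residual at every candidate function (closedness), and (3) a bound on the nonlinearity. For linear restrictions, Bennett et al.\ (2023) removed the first two requirements by a Lagrangian argument that rests on convexity. We show that a continuous endogenous regressor supplies this convexity: strong duality holds for every bounded residual if and only if the regressor has no atoms given the instrument. Consequently, at every noise level, \emph{one} unconditional moment inequality locates the least penalty solution exactly as well as the whole conditional restriction. A minimax estimator whose critic class contains that one instrument attains the modulus of continuity of the problem. We characterize when this gives the rate $n^{-1/4}$, and show that with a binary treatment the same assumptions allow no uniform guarantee. For IV quantile regression, the least norm principle can fail even with normal errors. We give a different penalty that recovers the structural function in several standard designs with no bound on curvature. The resulting estimator has the minimax rate over finite classes, and over Lipschitz classes it can be computed by linear programming.
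\end{abstract}

\section{Introduction}

Many IV models restrict an unknown function $h$ through an equation
\begin{equation}\label{eq:model}
\EE[\rho(O,h(X))\mid Z]=0 .
\end{equation}
Here $O=(X,Y,Z)$ collects regressors, an outcome and instruments, and $\rho$ is a known residual. Nonparametric IV regression is the linear case $\rho(O,a)=Y-a$. IV quantile regression has $\rho(O,a)=\tau-\ind\{Y\le a\}$, and is a standard tool for heterogeneous effects and nonseparable models \citep{ch2005,cin2007}.

For the linear case, \citet{bennett2023a} observed that the least norm solution solves a convex program. Their estimator is an empirical saddle point over a hypothesis class $\Hcal$ and a critic class $\Gcal$. Under a source condition it converges in $L_2$ at rate $n^{-1/4}$ once $\Hcal$ contains the solution and $\Gcal$ contains one Lagrange multiplier. The equation may have many solutions, and $\Gcal$ need not contain the conditional mean of the residual at each $h\in\Hcal$, a requirement known as closedness. They left nonlinear problems and IV quantile regression open.

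The obstacle is that a nonlinear equation has a nonconvex solution set. A multiplier then ordinarily certifies only stationarity, and ruling out a distant candidate seems to call for a critic tailored to it. Accordingly, the nonlinear literature estimates the whole conditional moment operator. It also assumes uniqueness and restricts the curvature of the operator (Table~\ref{tab:summary}).

\begin{table}[t]
\centering
\caption{Conditions behind $L_2$ guarantees for \eqref{eq:model}. The modulus $\omega$ is defined in \eqref{eq:modulus}.}
\label{tab:summary}
\resizebox{\textwidth}{!}{
\begin{tabular}{lllll}
\toprule
 & Residual & Uniqueness & First stage must capture & Nonlinearity\\
\midrule
\citet{hl2007} & quantile & assumed & the joint density & small source element\\
\citet{cp2012} & general & assumed & the conditional mean at every $h$ & local curvature condition\\
\citet{bennett2023a} & linear & not assumed & one multiplier & absent\\
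This work & general & not assumed & one multiplier & enters only through $\omega$\\
\bottomrule
\end{tabular}}
\end{table}

We show that this obstacle disappears when $X$ is continuously distributed given $Z$. Our results are as follows.
\begin{enumerate}
\item \emph{One instrument suffices.} For any bounded measurable residual, any bounded pointwise penalty and any noise level, some single moment inequality gives exactly the same worst-case $L_2$ error as the full conditional restriction (Theorem~\ref{thm:one}). Realizability of that instrument is enough to attain this error from data (Theorem~\ref{thm:general}).
\item \emph{An exact source condition.} The variational source condition of nonlinear regularization theory is equivalent to a pointwise inequality involving one multiplier (Theorem~\ref{thm:source}). In regular problems it is also equivalent to square-root stability, and the multiplier of the \emph{linearized} problem is then automatically a global one (Corollary~\ref{cor:local}).
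\item \emph{The continuity assumption is sharp.} Strong duality fails for some residual whenever there are atoms (Theorem~\ref{thm:dual}). With a binary treatment, the statistical conclusion fails for every estimator (Theorem~\ref{thm:atoms}).
\item \emph{IV quantile regression.} With a penalty borrowed from ordinary quantile regression, sign restrictions replace curvature bounds. The rate cannot be improved, and the estimator has a convex formulation (Section~\ref{sec:quantile}).
\end{enumerate}

The underlying observation is simple. Cut the space of $X$ into small cells, and use one of two candidate functions at random on each cell. Conditioning on $Z$ averages over many cells, so the moment of the patched function is nearly the average of the two moments. The \emph{image} of the problem is therefore convex up to closure, whatever the shape of its solution set.

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:estimator} defines the estimators. Section~\ref{sec:ident} gives the population theory and Section~\ref{sec:finite} the finite sample theory. Section~\ref{sec:quantile} treats quantiles. Section~\ref{sec:discussion} makes comparisons and Section~\ref{sec:conclusion} concludes. Computation and all proofs are in the appendix.

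\subsection{Related Works}

Nonparametric IV quantile regression has been analyzed with kernels and Tikhonov regularization \citep{hl2007,gs2012}, penalized sieves \citep{cp2012}, and conditional diffusion models \citep{feng2026}. \citet{bk2023} prove consistency of an adversarial estimator in identified models. \citet{ccln2014} explain why an injective derivative is not enough for local identification in nonlinear ill-posed problems. Work on $L_2$ rates with general function classes has concentrated on linear equations \citep{dikkala2020,bennett2023a,bennett2023b,tan2026,shen2026}.

In deterministic inverse problems, \citet{ekn1989} obtain square-root rates from a source condition and a smallness condition. \citet{hkps2007} replace the pair by a variational inequality. That inequality is known to imply the first-order source condition under differentiability \citep{scherzer2009}. Our converse is global and needs no derivatives.

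Convexification by an atomless measure goes back to Lyapunov's theorem; see \citet{ap1965}, \citet{uhl1969} and \citet{ae1976}. \citet{chamon2023} use it for learning under finitely many nonconvex constraints. Our patching lemma is a random sign argument of the kind used for narrow operators \citep{pr2013}. What we add is its consequences for conditional moment restrictions, where the constraints form a continuum and the operator need not be compact. In parametric models, \citet{chamberlain1987} shows that finitely many instruments retain all local information, while \citet{dl2004} show that they can lose global identification. Theorem~\ref{thm:one} is a global reduction for the nonparametric problem.

\section{Problem Setup}\label{sec:setup}

We observe $n$ independent copies of a Euclidean random vector $O=(X,Y,Z)$ with law $P$. The vectors $X$ and $Z$ may share covariates. Let $A$ be a nondegenerate compact interval, and let $\Mcal$ be the set of all Borel functions of $X$ with values in $A$. The residual $\rho(O,a)$ and a penalty $c(O,a)$ are known Borel functions, scaled so that $|\rho|,|c|\le1$. Put
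\[
\Fcal(h)=\EE[\rho(O,h(X))\mid Z],\qquad J(h)=\EE[c(O,h(X))].
\]
Taking $c$ proportional to $a^2$ gives the norm penalty. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$, and $\EE_n$ for sample averages.

\begin{assum}[Existence]\label{as:exist}
The target $h_0\in\Mcal$ satisfies $\Fcal(h_0)=0$.
\end{assum}

This is maintained throughout. Other solutions may exist.

\begin{assum}[Continuous endogenous regressor]\label{as:atomless}
The conditional law of $X$ given $Z$ almost surely has no atoms. Equivalently, $P(X=X')=0$, where $X'$ is a conditionally independent copy of $X$ given $Z$.
\end{assum}

One coordinate of $X$ with a conditional density is enough.

Suppose that the operator were available up to an error $\delta$. We could then find a function that nearly solves the equation and has nearly as small a penalty as $h_0$. The error that these two facts guarantee is the modulus of continuity
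\begin{equation}\label{eq:modulus}
\omega(\delta)=\sup\big\{\|h-h_0\|_2:\ h\in\Mcal,\ J(h)\le J(h_0)+\delta,\ \|\Fcal(h)\|_2\le\delta\big\}.
\end{equation}
If $\omega(\delta)\to0$ as $\delta\to0$, then $h_0$ is the unique solution of least penalty. The supremum runs over all of $\Mcal$ because we seek guarantees that depend on a hypothesis class only through its size.

The constraint $\|\Fcal(h)\|_2\le\delta$ is where closedness usually enters. In $\|\Fcal(h)\|_2=\sup_{\|g\|_2\le1}\langle g,\Fcal(h)\rangle$, the best critic changes with $h$. With a single critic $g$ we can only guarantee
\[
\omega_g(\delta)=\sup\big\{\|h-h_0\|_2:\ h\in\Mcal,\ J(h)\le J(h_0)+\delta,\ \EE[g(Z)\rho(O,h(X))]\le\delta\big\}.
\]
By Cauchy--Schwarz, $\omega_g\ge\omega$ whenever $\|g\|_2\le1$. Our main question is how much is lost.

\section{Penalized Minimax Estimation}\label{sec:estimator}

The Lagrangian for minimizing $J$ subject to \eqref{eq:model} is
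\[
L(h,g)=J(h)+\langle g,\Fcal(h)\rangle=\EE[c(O,h(X))+g(Z)\rho(O,h(X))].
\]
Let $L_n$ be its sample analogue. Given $\Hcal\subset\Mcal$ and $\Gcal\subset L_2(Z)$, define
\begin{equation}\label{eq:mn}
\hat h_{\mn}\in\argmin_{h\in\Hcal}\sup_{g\in\Gcal}L_n(h,g).
\end{equation}
For the linear residual and the norm penalty, this is the estimator of \citet{bennett2023a}.

Without a source condition, the size of the multiplier must grow with $n$. A constrained variant finds that size automatically. For $\delta>0$, let $\bar g$ be $g$ clipped to $[-1/\delta,1/\delta]$, and define
\begin{equation}\label{eq:con}
\hat h_{\rm con}\in\argmin\Big\{\EE_n[c(O,h(X))]:\ h\in\Hcal,\ \sup_{g\in\Gcal}\EE_n[\bar g(Z)\rho(O,h(X))]\le3\delta\Big\}.
\end{equation}
As usual, we assume that minimizers exist and that suprema are measurable.

\section{Identification of the Least Penalty Solution}\label{sec:ident}

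\subsection{Strong Duality}

Fix $h_1,\dots,h_k\in\Mcal$ and probabilities $t_1,\dots,t_k$. To each dyadic cube $B$ of side $2^{-m}$, attach an independent label $\xi_B$ that equals $i$ with probability $t_i$. Let $h_\xi\in\Mcal$ agree with $h_{\xi_B}$ on $B$.

\begin{lemma}[Patching]\label{lem:patch}
Let $\psi$ be bounded and Borel, and put $\Psi(h)=\EE[\psi(O,h(X))\mid Z]$. Then $\EE_\xi\Psi(h_\xi)=\sum_it_i\Psi(h_i)$, and
\[
\limsup_{m\to\infty}\ \EE_\xi\Big\|\Psi(h_\xi)-\sum_it_i\Psi(h_i)\Big\|_2^2\le\|\psi\|_\infty^2\,P(X=X').
\]
\end{lemma}

Thus the probability of a tie controls the effect of nonconvexity.

\begin{theorem}[Strong duality]\label{thm:dual}
For every residual, every bounded penalty and every $R>0$,
\[
0\le\inf_{h\in\Mcal}\max_{\|g\|_2\le R}L(h,g)-\max_{\|g\|_2\le R}\inf_{h\in\Mcal}L(h,g)\le R\sqrt{P(X=X')}.
\]
The gap vanishes for all residuals and penalties if and only if Assumption~\ref{as:atomless} holds.
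\end{theorem}

\subsection{One Instrument Suffices}

We can now answer the question of Section~\ref{sec:setup}.

\begin{theorem}[Key identification theorem]\label{thm:one}
Suppose Assumption~\ref{as:atomless} holds. For every $\delta>0$,
\[
\min_{\|g\|_2\le1}\omega_g(\delta)=\omega(\delta).
\]
Moreover, there is a minimizer $g_\delta$ such that $\omega_{g_\delta}(K\delta)\le\sqrt K\,\omega(\delta)$ for all $K\ge1$.
\end{theorem}

The theorem needs no continuity or monotonicity of the residual, no source condition and no restriction on the operator beyond Assumption~\ref{as:atomless}. The same $g_\delta$ works against all candidates, near $h_0$ or far from it.

\subsection{Source Condition and Saddle Points}

We next ask when one multiplier serves at all noise levels. Using a regular conditional law, define
\[
\ell_g(x,a)=\EE[c(O,a)+g(Z)\rho(O,a)\mid X=x].
\]

\begin{assum}[Nonlinear source condition]\label{as:source}
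There are $g_0\in L_2(Z)$ and $\gamma>0$ such that, for almost every $x$,
\[
\ell_{g_0}(x,a)-\ell_{g_0}(x,h_0(x))\ge\gamma\,(a-h_0(x))^2\qquad\text{for all }a\in A.
\]
\end{assum}

For $\rho=Y-a$, $c=a^2/2$ and interior $h_0$, this amounts to $h_0(X)=\EE[g_0(Z)\mid X]$, the source condition of \citet{bennett2023a}. In general it looks much stronger than the variational source condition, which is statement (i) below. The two are in fact the same.

\begin{theorem}[Characterization of the source condition]\label{thm:source}
Suppose Assumption~\ref{as:atomless} holds. For any $\gamma,R>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] For all $h\in\Mcal$, $\gamma\|h-h_0\|_2^2\le J(h)-J(h_0)+R\|\Fcal(h)\|_2$.
\item[(ii)] Some $g_0$ with $\|g_0\|_2\le R$ satisfies $\gamma\|h-h_0\|_2^2\le L(h,g_0)-L(h_0,g_0)$ for all $h\in\Mcal$.
\item[(iii)] Assumption~\ref{as:source} holds with this $\gamma$ and with $\|g_0\|_2\le R$.
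\end{enumerate}
The same functions $g_0$ satisfy (ii) and (iii). Each statement implies $\omega(\delta)^2\le(1+R)\delta/\gamma$.
\end{theorem}

Since $L(h_0,g)$ does not depend on $g$, the pair $(h_0,g_0)$ in (ii) is a global saddle point.

In smooth problems we can say which function $g_0$ is. Call the problem \emph{regular} if $h_0(X)$ is almost surely interior to $A$, the derivatives
\[
\dot c(x)=\partial_a\EE[c(O,a)\mid X=x]\big|_{a=h_0(x)},\qquad
[\Tcal^\star g](x)=-\partial_a\EE[g(Z)\rho(O,a)\mid X=x]\big|_{a=h_0(x)}
\]
exist almost everywhere for each $g\in L_2(Z)$, and $\Tcal^\star$ is injective. Injectivity of this adjoint excludes local \emph{over}identification \citep{cs2018}. It allows the equation to have many solutions.

\begin{corollary}[The linearized multiplier is global]\label{cor:local}
Suppose Assumption~\ref{as:atomless} holds, the problem is regular, and $\omega(\delta)^2\le C\delta$ for all $\delta>0$. Then the linear equation
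\begin{equation}\label{eq:linear}
\Tcal^\star g_0=\dot c
\end{equation}
has a unique solution, and that solution satisfies Assumption~\ref{as:source} with $\gamma=1/C$.
\end{corollary}

In regular problems, Assumption~\ref{as:source} is therefore necessary and sufficient for $\omega(\delta)=O(\sqrt\delta)$.

\section{Finite Sample Guarantees}\label{sec:finite}

Let $\Delta_n=\sup_{h\in\Hcal,g\in\Gcal}|L_n(h,g)-L(h,g)|$.

\begin{theorem}[$L_2$ rate under the source condition]\label{thm:rate}
Suppose Assumption~\ref{as:source} holds, $h_0\in\Hcal$ and $g_0\in\Gcal$. Then $\|\hat h_{\mn}-h_0\|_2^2\le2\Delta_n/\gamma$. In particular, if the classes are finite and $\|g\|_\infty\le B$ on $\Gcal$, then with probability at least $1-\eta$,
\[
\|\hat h_{\mn}-h_0\|_2\le\sqrt{\frac{2(1+B)}{\gamma}}\left(\frac{2\ln(2|\Hcal||\Gcal|/\eta)}{n}\right)^{1/4}.
\]
\end{theorem}

By Corollary~\ref{cor:local}, this rate holds in every regular problem with a continuous endogenous regressor and a square-root modulus. The critic class only has to contain the solution of \eqref{eq:linear}.

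The next result drops the source condition.

\begin{theorem}[$L_2$ guarantee for an arbitrary modulus]\label{thm:general}
Let $\Hcal$ and $\Gcal$ be finite, with $h_0\in\Hcal$ and $\|g\|_2\le1$ on $\Gcal$. Take $\delta\ge\sqrt{\ln(4|\Hcal||\Gcal|/\eta)/n}$ in \eqref{eq:con}. With probability at least $1-\eta$,
\[
\|\hat h_{\rm con}-h_0\|_2\le\min_{g\in\Gcal}\omega_g(6\delta).
\]
If Assumption~\ref{as:atomless} holds and $\EE|g(Z)-g_\delta(Z)|\le\delta$ for some $g\in\Gcal$, the right side is at most $\sqrt7\,\omega(\delta)$.
\end{theorem}

The modulus is also a statistical barrier, in the local two-point sense of \citet{cl2015}. It remains one for a statistician who is told the value $J(h_0)$.

\begin{proposition}\label{prop:barrier}
Suppose Assumption~\ref{as:atomless} holds. Suppose also that, for every $h\in\Mcal$, the positive and negative parts of $\rho(O,h(X))$ both have conditional mean at least $v>0$ given $Z$. Put $P_0=P$. For each $n$, there are a law $P_1$ and a solution $h_1$ of \eqref{eq:model} under $P_1$, with $J(h_1)\le J(h_0)+n^{-1/2}$, such that every estimator satisfies
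\[
\max_{i=0,1}P_i^n\Big(\|\hat h-h_i\|_2\ge\tfrac{\sqrt v}{4}\,\omega(n^{-1/2})\Big)\ge\tfrac13 .
\]
Here $J$ and the norm are computed under $P$.
\end{proposition}

\section{Instrumental Variable Quantile Regression}\label{sec:quantile}

Let $\rho(O,a)=\tau-\ind\{Y\le a\}$. Let $h_0$ be the structural quantile function, so that $\varepsilon=Y-h_0(X)$ satisfies $P(\varepsilon\le0\mid Z)=\tau$. We now want a penalty that selects this particular solution. Lemma~\ref{lem:patch} shows that the norm is a poor choice, because patching can mix different quantile levels.

\begin{proposition}[Failure of the least norm principle]\label{prop:norm}
Suppose Assumption~\ref{as:atomless} holds, $\tau=1/2$, and $\varepsilon$ is standard normal and independent of $Z$. Suppose $\mu=\EE[Y]\ge\sqrt{2\pi}$ and $A$ contains the ranges of $h_0-\mu$ and $h_0+1$. Then there are $h_k\in\Mcal$ with $\|\Fcal(h_k)\|_2\to0$ and $\lim_k\|h_k\|_2<\|h_0\|_2$. Hence $\omega(\delta)\not\to0$ for the norm penalty.
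\end{proposition}

This holds whether or not the model is identified. We instead choose a known integrable score $W=w(X,Y)$ and use the penalty $c(O,a)=W(\ind\{Y\le a\}-\tau)$. The estimator becomes
\begin{equation}\label{eq:ivqr}
\hat h_{\mn}\in\argmin_{h\in\Hcal}\sup_{g\in\Gcal}\ \EE_n\big[(W-g(Z))(\ind\{Y\le h(X)\}-\tau)\big].
\end{equation}
For $W=Y$, this is the Lagrangian of ordinary quantile regression \citep{kb1978,gj1992,ccg2016}, with the rank scores restricted to be thresholds in $(X,Y)$.

Assume that $Y$ has a conditional density $f(y\mid x)$. Put $\underline f(x)=\inf_{y\in A}f(y\mid x)$ and $\|h\|_{\underline f}^2=\EE[\underline f(X)h(X)^2]$. This norm dominates a multiple of $\|h\|_2$ when $\underline f$ is bounded away from zero. For $\kappa>0$, define
\[
e_\kappa(g)=\EE\Big[\big(\kappa|\varepsilon|-\sgn(\varepsilon)\,\EE[W-g(Z)\mid X,Y]\big)_+\Big].
\]
It vanishes when $\EE[W-g(Z)\mid X,Y]$ has the sign of $\varepsilon$ and magnitude at least $\kappa|\varepsilon|$.

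\begin{theorem}[$L_2$ guarantee for quantiles]\label{thm:quantile}
For all $h\in\Mcal$, $g\in L_2(Z)$ and $\kappa>0$,
\begin{equation}\label{eq:growth}
\tfrac\kappa2\|h-h_0\|_{\underline f}^2\le L(h,g)-L(h_0,g)+e_\kappa(g).
\end{equation}
If $h_0\in\Hcal$, the estimator \eqref{eq:ivqr} satisfies
$\|\hat h_{\mn}-h_0\|_{\underline f}^2\le\frac2\kappa\{2\Delta_n+\inf_{g\in\Gcal}e_\kappa(g)\}$.
\end{theorem}

In the next three designs, $e_\kappa$ is controlled without any smallness condition on the multiplier or on derivatives of the density.

\begin{proposition}\label{prop:designs}\leavevmode
\begin{enumerate}
\item[(a)] \emph{Monotone selection.} Let $W=Y$. Suppose $Z$ is scalar and its law given $(X,Y)=(x,y)$ is stochastically decreasing in $y$. If a nondecreasing $g_0$ solves the linear source equation $\EE[g_0(Z)\mid X=x,Y=h_0(x)]=h_0(x)$, then $e_1(g_0)=0$.
\item[(b)] \emph{Supply and demand.} Let $W=Y$. Suppose price $X\in\RR$ and quantity $Y$ satisfy a demand equation $Y=h_0(X)+\varepsilon$ and a supply equation $Y=k(X,S)$. Here $h_0$ has slopes in $[-k_1,0]$, and $k$ is continuous, has slopes at least $k_0>0$ in $x$, and is strictly monotone in a scalar cost index $S$. Suppose $\varepsilon$ is independent of $(S,Z)$ and has density at most $\bar f$. Let $Y^*(S)$ be the equilibrium quantity at $\varepsilon=0$, and let $\kappa=k_0/\{2(k_0+k_1)\}$. Then, for every $g$,
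\[
e_\kappa(g)\le(\bar f/\kappa)\,\big\|\EE[g(Z)\mid S]-Y^*(S)\big\|_2^2 .
\]
\item[(c)] \emph{Linear reverse regression.} Let $X$ and $Z$ be scalar and square integrable, and let $W=X$. Suppose $\EE[Z\mid X,\varepsilon]=b_0+b_1(X-\kappa\varepsilon)$ with $b_1\ne0$ and $\kappa>0$. Then $g_0(z)=(z-b_0)/b_1$ has $e_\kappa(g_0)=0$, whatever $h_0$ is.
\end{enumerate}
\end{proposition}

In design (b), suppose that $Y$ is bounded and $\underline f$ is bounded away from zero, and write $\mathcal Kg=\EE[g(Z)\mid S]$. Then \eqref{eq:growth} gives
\[
\omega(\delta)^2\lesssim\inf_g\big\{(1+\|g\|_2)\delta+\|\mathcal Kg-Y^*\|_2^2\big\},
\]
which is a purely linear approximation problem. If $S$ is $L_2$-complete for $Z$, then $\mathcal K$ has dense range and $\omega(\delta)\to0$. If $Y^*$ lies in the range of $(\mathcal K\mathcal K^\star)^{\nu/2}$ with $0<\nu\le1$, cutting off singular values below $\sigma$ gives $\|g\|_2\lesssim\sigma^{\nu-1}$ and $\|\mathcal Kg-Y^*\|_2\lesssim\sigma^\nu$. Hence $\omega(\delta)\lesssim\delta^{\nu/(1+\nu)}$, the usual rate for linear problems, and Theorem~\ref{thm:general} applies.

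The condition in (c) holds when $(X,Z,\varepsilon)$ is nondegenerate normal, $Z$ is relevant and $\operatorname{Cov}(X,\varepsilon)>0$. For negative endogeneity, replace $X$ by $-X$.

\begin{corollary}\label{cor:entropy}
Suppose $h_0\in\Hcal$ and $e_\kappa(g_0)=0$ for some $g_0\in\Gcal$.
\begin{enumerate}
\item[(i)] Suppose $W$, $\Gcal$ and $f(y\mid x)$ are uniformly bounded, and both classes have sup-norm entropy $O(\epsilon^{-\beta})$. Then
\[
\|\hat h_{\mn}-h_0\|_{\underline f}=
\begin{cases}
O_P(n^{-1/4}),&\beta<1,\\
O_P(n^{-1/4}\sqrt{\ln n}),&\beta=1,\\
O_P(n^{-1/(2+2\beta)}),&\beta>1.
\end{cases}
\]
\item[(ii)] In the normal case of design (c), let $\Hcal$ be the $\Lambda$-Lipschitz functions into $A$, and let $\Gcal$ be the affine functions with coefficients in a bounded box. Then the $L_2$ error on every compact interval is $O_P(n^{-1/4}\ln n)$.
\end{enumerate}
\end{corollary}

The normal design is severely ill-posed, and rates based on the smoothness of $h_0$ are logarithmic there \citep{cp2012}. Part (ii) obtains a polynomial rate from two moments, and Appendix~\ref{app:lp} obtains it by a linear program. The additional information is the restriction in (c) on the unobservables. Other restrictions of this kind underlie the estimators of \citet{in2009} and \citet{matzkin2015}, which, unlike \eqref{eq:ivqr}, estimate conditional distributions first.

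The dependence of our bound on the sample size and the class sizes is optimal.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\tau=1/2$, $W=Y$ and $1\le m\le n$. There are classes with $|\Hcal|=|\Gcal|=2^m$ and a family of laws with the following properties. Each law satisfies Assumption~\ref{as:atomless}, $|Y|\le1$, $\underline f=1/2$, $h_0\in\Hcal$, and $e_{1/2}(g_0)=0$ for some $g_0\in\Gcal$. All critics are bounded by $1$. Every estimator has, for some law in the family,
\[
\EE\|\hat h-h_0\|_2^2\ge\tfrac1{64}\sqrt{m/n}.
\]
\end{theorem}

\section{Discussions}\label{sec:discussion}

\subsection{Comparison to \citet{bennett2023a}}

The step from a saddle point with quadratic growth to a finite sample bound is theirs, and we reuse it in Theorem~\ref{thm:rate}. In their setting the saddle point comes from linearity. Section~\ref{sec:ident} shows that it exists for an arbitrary residual whenever the variational source condition holds, and supplies a substitute when that condition fails. Their equivalence between a source condition and a saddle point thus survives the loss of convexity. Their choice of the least norm target does not, by Proposition~\ref{prop:norm}.

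\subsection{Comparison to Smallness Conditions}

Take $c=a^2/2$. \citet{ekn1989} assume $h_0=\Tcal^\star g_0$, and that $\|g_0\|_2$ times a Lipschitz constant of the derivative of $\Fcal$ is below one. \citet{hl2007} use a condition of this type for quantiles. Corollary~\ref{cor:local} shows which part of it is unavoidable. In a regular problem that is twice differentiable in $a$, the bound $\omega(\delta)^2\le C\delta$ forces
\[
1+\partial_a^2\,\EE[g_0(Z)\rho(O,a)\mid X=x]\big|_{a=h_0(x)}\ge2/C\qquad\text{for almost every }x.
\]
A curvature restriction is therefore necessary, and a variational source condition does not avoid it. But the restriction is pointwise and one-sided, and it depends on the penalty. Proposition~\ref{prop:designs} exploits these features.

\subsection{Discrete Treatments}

Assumption~\ref{as:atomless} cannot be dropped by using a different estimator.

\begin{theorem}\label{thm:atoms}
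There are a polynomial residual, bounded classes with $|\Hcal|=|\Gcal|=2$, a constant $C$, and a family of laws with a binary treatment, a binary instrument and one covariate, such that the following holds for the norm penalty. Under each law the problem is regular, $\omega(\delta)^2\le C\delta$ for all $\delta$, $h_0\in\Hcal$, and $\Gcal$ contains the solution of \eqref{eq:linear}. Yet for every $n$ and every estimator, some law in the family gives $\|\hat h-h_0\|_2\ge1/3$ with probability at least $1/3$.
\end{theorem}

Under Assumption~\ref{as:atomless}, these same conditions give the rate $n^{-1/4}$ uniformly.

\section{Conclusion}\label{sec:conclusion}

With a continuous endogenous regressor, one realizable multiplier can replace closedness in a nonlinear conditional moment model, with no loss in the modulus of continuity. For quantiles, this leads to a convex estimator of the structural function with no curvature bound in several standard designs.

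The theory has two limits. It covers pointwise penalties, since patching does not preserve Sobolev norms. It also gives no rate faster than $n^{-1/4}$, because the modulus uses neither smoothness of $\Hcal$ nor higher-order source conditions. How many instruments are needed to exploit such information in nonlinear models remains open.

\appendix

\section{Computational Perspective}\label{app:lp}

The guarantees for $\hat h_{\mn}$ also hold for the mean of an optimal mixture over $\Hcal$, by Lemma~\ref{lem:basic} below and Jensen's inequality. The problem over mixtures is convex. For quantiles and Lipschitz classes it has only $n$ variables, through the standard relaxation of closure problems \citep{picard1976}.

Let $A=[a_-,a_+]$, and let $\Hcal$ consist of all $\Lambda$-Lipschitz functions into $A$, in any dimension. Let $\mathcal B$ be the set of $b\in[0,1]^n$ satisfying
\[
b_j\ge b_i\ \text{ if } Y_j\le Y_i-\Lambda|X_i-X_j|,\qquad
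b_i=1\ \text{ if }Y_i\le a_-,\qquad b_i=0\ \text{ if }Y_i>a_+ .
\]
Solve
\[
\hat b\in\argmin_{b\in\mathcal B}\sup_{g\in\Gcal}\frac1n\sum_{i=1}^n(W_i-g(Z_i))(b_i-\tau).
\]
This program is convex. It is a linear program when $\Gcal$ is a finite-dimensional linear class with coefficients in a box. Define
\[
h_t(x)=\max\Big\{a_-,\ \max_{i:\hat b_i>t}\big(Y_i-\Lambda|x-X_i|\big)\Big\},\qquad \hat h_{\rm lp}=\int_0^1h_t\,dt .
\]

\begin{proposition}
The bounds of Theorem~\ref{thm:quantile} and Corollary~\ref{cor:entropy} hold for $\hat h_{\rm lp}$.
\end{proposition}

\begin{proof}
For $0<t<1$, the constraints give $h_t\in\Hcal$. If $\hat b_j>t$, then $Y_j\le h_t(X_j)$. Conversely, if $Y_j\le h_t(X_j)$, then either $Y_j\le a_-$ or $\hat b_j\ge\hat b_i>t$ for some $i$. Thus $\ind\{Y_j\le h_t(X_j)\}=\ind\{\hat b_j>t\}$. It follows that $\sup_g\int_0^1L_n(h_t,g)\,dt$ is the optimal value of the program. The vector $(\ind\{Y_i\le h_0(X_i)\})_i$ is feasible, so this value is at most $\sup_gL_n(h_0,g)$. There are finitely many distinct $h_t$. Now apply Lemma~\ref{lem:basic}, inequality \eqref{eq:growth} and Jensen's inequality.
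\end{proof}

\section{Auxiliary Lemmas}

We use three standard facts.

\emph{Minimax theorem} \citep{fan1953}. Let $K$ be a weakly compact convex subset of a Hilbert space and let $C$ be convex. If $\phi:K\times C\to\RR$ is affine in each argument and weakly continuous in the first, then $\max_K\inf_C\phi=\inf_C\max_K\phi$.

\emph{Measurable selection} \citep[Theorems 18.1 and 21.10]{kechris1995}. Let $E\subset\RR^d\times\RR^k$ be Borel and let $Q$ be a probability on $\RR^d$. The projection of $E$ on $\RR^d$ is $Q$-measurable, and some Borel map $a$ has $(x,a(x))\in E$ for $Q$-almost every $x$ in that projection.

\emph{Bernstein's inequality} \citep[Chapter 2]{blm2013}. If $|\phi|\le b$ and $\EE\phi^2\le v$, then $|(\EE_n-\EE)\phi|\le\sqrt{2vu/n}+2bu/(3n)$ with probability at least $1-2e^{-u}$. For $N$ such functions, the expected maximum deviation is at most a universal constant times $\sqrt{v\ln(2N)/n}+b\ln(2N)/n$.

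\begin{lemma}\label{lem:pointwise}
Let $G(x,a)$ be Borel and dominated by an integrable function of $x$, with $G(x,h_0(x))=0$. If $\EE[G(X,h(X))]\ge0$ for all $h\in\Mcal$, then for almost every $x$ we have $G(x,a)\ge0$ for all $a\in A$.
\end{lemma}

\begin{proof}
Otherwise, measurable selection gives a Borel map $a$ into $A$ with $G(x,a(x))<0$ on a Borel set of positive probability. Let $h$ equal $a$ on that set and $h_0$ elsewhere. Then $\EE[G(X,h(X))]<0$, a contradiction.
\end{proof}

The next lemma is the argument of \citet{bennett2023a}, stated for mixtures.

\begin{lemma}\label{lem:basic}
Let $h_0\in\Hcal$. Let $\pi$ be a finitely supported probability on $\Hcal$ with $\sup_{g\in\Gcal}\int L_n(h,g)\,d\pi\le\sup_{g\in\Gcal}L_n(h_0,g)$. Then $\int\{L(h,g)-L(h_0,g)\}\,d\pi\le2\Delta_n$ for every $g\in\Gcal$.
\end{lemma}

\begin{proof}
Since $L(h_0,g')=J(h_0)$ for all $g'$,
\[
\int L(h,g)\,d\pi\le\sup_{g'\in\Gcal}\int L_n(h,g')\,d\pi+\Delta_n\le\sup_{g'\in\Gcal}L_n(h_0,g')+\Delta_n\le J(h_0)+2\Delta_n.\qedhere
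\]
\end{proof}

\section{Proofs for Section~\ref{sec:ident}}

\subsection{Proof of Lemma~\ref{lem:patch}}

Write $\Psi(h_\xi)=\sum_B\EE[\ind\{X\in B\}\psi(O,h_{\xi_B}(X))\mid Z]$. For a fixed value of $Z$, the terms are independent functions of the labels, and the term for $B$ is bounded by $\|\psi\|_\infty P(X\in B\mid Z)$. The series converges absolutely, so its mean is $\sum_it_i\Psi(h_i)$. Its variance is at most $\|\psi\|_\infty^2\sum_BP(X\in B\mid Z)^2$. The expectation of the last sum over $Z$ is the probability that $X$ and $X'$ lie in the same cube. These events decrease to $\{X=X'\}$ as $m\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:dual}}

The left inequality is weak duality. Extend $J$, $\Fcal$ and $L$ linearly to finitely supported probabilities $\pi$ on $\Mcal$. The minimax theorem gives
\[
\max_{\|g\|_2\le R}\inf_hL(h,g)=\max_{\|g\|_2\le R}\inf_\pi L(\pi,g)=\inf_\pi\{J(\pi)+R\|\Fcal(\pi)\|_2\}.
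\]
Patch the functions in the support of $\pi$. Lemma~\ref{lem:patch} gives $\EE_\xi J(h_\xi)=J(\pi)$ and
\[
\limsup_m\EE_\xi\|\Fcal(h_\xi)\|_2\le\|\Fcal(\pi)\|_2+\sqrt{P(X=X')}.
\]
The primal value is $\inf_h\{J(h)+R\|\Fcal(h)\|_2\}$, so the right inequality follows.

Suppose Assumption~\ref{as:atomless} fails. By measurable selection, there is a Borel map $x^*$ such that $p(z)=P(X=x^*(z)\mid Z=z)$ has $\|p\|_2>0$. Fix an interior point $a_0$ of $A$, and take
\[
\rho(O,a)=\sgn(a-a_0)\ind\{X=x^*(Z)\},\qquad c(O,a)=\ind\{a=a_0\}\ind\{X=x^*(Z)\},
\]
with $\sgn0=0$. The constant $a_0$ solves the equation. For any $h$, let $E=\{h(x^*(Z))=a_0\}$. Then
\[
J(h)+R\|\Fcal(h)\|_2\ge\EE[p\ind_E]+R\,\EE[p\ind_{E^c}]\ge\min(1,R)\,\EE[p]>0.
\]
The equal mixture of the two endpoints of $A$ has $J=0$ and $\Fcal=0$. So the dual value is zero and the gap is positive. \qed

\subsection{Proof of Theorem~\ref{thm:one}}

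\paragraph{First step: a convex image.}
Let $\Ccal$ be the closure in $L_2(Z)\times\RR^2$ of
\[
\big\{\big(\Fcal(h),\ J(h)-J(h_0),\ \|h-h_0\|_2^2\big):h\in\Mcal\big\}.
\]
Apply Lemma~\ref{lem:patch} with the same labels to $\rho$, $c$ and $(a-h_0(X))^2$. The sum of the three expected squared errors tends to zero, so it tends to zero along some sequence of labelings. Unconditional means converge along with conditional ones. Hence every convex combination of points of the displayed set lies in $\Ccal$. Thus $\Ccal$ is convex, and it contains the origin.

For $t\ge0$, put
\[
\varphi(t)=\sup\{e:(f,j,e)\in\Ccal,\ \max(\|f\|_2,j)\le t\}.
\]
This function is nonnegative, bounded, nondecreasing and concave. Clearly $\omega(t)^2\le\varphi(t)$. If $t>0$ and $(f,j,e)$ is feasible for $\varphi(t)$, then $(1-\epsilon)(f,j,e)\in\Ccal$ satisfies the constraints strictly. It is therefore a limit of images of functions that are feasible in \eqref{eq:modulus}. Hence $\varphi(t)=\omega(t)^2$ for $t>0$.

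\paragraph{Second step: a multiplier.}
Let $s\ge0$ be a supergradient of $\varphi$ at $\delta$, and let $b=\varphi(\delta)-s\delta$. Then $b\ge\varphi(0)\ge0$, and
\begin{equation}\label{eq:super}
e\le b+s\max(\|f\|_2,j)\qquad\text{on }\Ccal.
\end{equation}
The set $\mathcal S=\{(\lambda,g):\lambda\ge0,\ \lambda+\|g\|_2\le s\}$ is convex and weakly compact, and
\[
s\max(\|f\|_2,j)=\max_{(\lambda,g)\in\mathcal S}\{\lambda j+\langle g,f\rangle\}.
\]
Apply the minimax theorem to $\lambda j+\langle g,f\rangle-e$ on $\mathcal S\times\Ccal$. It gives one pair $(\lambda,g)\in\mathcal S$ such that
\begin{equation}\label{eq:certificate}
\|h-h_0\|_2^2\le b+\lambda\{J(h)-J(h_0)\}+\langle g,\Fcal(h)\rangle\qquad\text{for all }h\in\Mcal.
\end{equation}
Let $g_\delta=g/\|g\|_2$, or $g_\delta=0$ if $g=0$. For $K\ge1$, \eqref{eq:certificate} yields
\[
\omega_{g_\delta}(K\delta)^2\le b+sK\delta\le K(b+s\delta)=K\omega(\delta)^2.
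\]
Taking $K=1$ and recalling that $\omega_g\ge\omega$ on the unit ball completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:source}}

Assume (i), and apply Theorem~\ref{thm:dual} to the bounded penalty $c(O,a)-\gamma(a-h_0(X))^2$. By (i), the primal value is $J(h_0)$. A dual maximizer $g_0$ therefore satisfies $L(h,g_0)-\gamma\|h-h_0\|_2^2\ge J(h_0)=L(h_0,g_0)$ for all $h$. This is (ii). Conversely, (ii) implies (i) by Cauchy--Schwarz.

Since $L(h,g_0)=\EE[\ell_{g_0}(X,h(X))]$, (iii) implies (ii) by integration. Lemma~\ref{lem:pointwise}, applied to $\ell_{g_0}(x,a)-\ell_{g_0}(x,h_0(x))-\gamma(a-h_0(x))^2$, gives the converse. The bound on $\omega$ follows from (i). \qed

\subsection{Proof of Corollary~\ref{cor:local}}

The hypothesis gives $\varphi(t)\le Ct$ for $t>0$, and hence for $t=0$ by monotonicity. So \eqref{eq:super} holds with $b=0$ and $s=C$, and we obtain \eqref{eq:certificate} with $b=0$ and $0\le\lambda\le C$.

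Suppose $\lambda=0$. By Lemma~\ref{lem:pointwise}, for almost every $x$ the map $a\mapsto\EE[g(Z)\rho(O,a)\mid X=x]$ is minimized at the interior point $h_0(x)$. Then $\Tcal^\star g=0$, so $g=0$. Now \eqref{eq:certificate} says that every $h\in\Mcal$ equals $h_0$, which is false.

Thus $\lambda>0$, and $g_0=g/\lambda$ satisfies Theorem~\ref{thm:source}(ii) with $\gamma=1/\lambda\ge1/C$. It therefore satisfies Assumption~\ref{as:source}. The first-order condition at $h_0(x)$ is \eqref{eq:linear}, and injectivity gives uniqueness. \qed

\section{Proofs for Section~\ref{sec:finite}}

\subsection{Proof of Theorem~\ref{thm:rate}}

Integrate Assumption~\ref{as:source} at $a=\hat h_{\mn}(x)$, and apply Lemma~\ref{lem:basic} to the point mass at $\hat h_{\mn}$. For finite classes, Hoeffding's inequality and a union bound give $\Delta_n\le(1+B)\sqrt{2\ln(2|\Hcal||\Gcal|/\eta)/n}$ with probability at least $1-\eta$. \qed

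\subsection{Proof of Theorem~\ref{thm:general}}

Since $(t-1/\delta)_+\le\delta t^2/4$, clipping changes each population moment by at most $\delta/4$. The variable $\bar g(Z)\rho(O,h(X))$ is bounded by $1/\delta$ and has second moment at most $1$. Apply Bernstein's inequality with $u=n\delta^2$ to these variables, and Hoeffding's inequality to the penalties. With probability at least $1-\eta$, for all $h\in\Hcal$ and $g\in\Gcal$,
\[
\big|\EE_n[\bar g(Z)\rho(O,h(X))]-\langle g,\Fcal(h)\rangle\big|\le\big(\sqrt2+\tfrac23+\tfrac14\big)\delta\le3\delta,\qquad
\big|\EE_n[c(O,h(X))]-J(h)\big|\le\sqrt2\,\delta.
\]
On this event $h_0$ is feasible in \eqref{eq:con}. Hence $J(\hat h_{\rm con})\le J(h_0)+3\delta$, and $\langle g,\Fcal(\hat h_{\rm con})\rangle\le6\delta$ for all $g\in\Gcal$. This proves the first claim. If $\EE|g-g_\delta|\le\delta$, then $|\Fcal(h)|\le1$ gives $\omega_g(6\delta)\le\omega_{g_\delta}(7\delta)$. Theorem~\ref{thm:one} gives the second claim. \qed

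\subsection{Proof of Proposition~\ref{prop:barrier}}

Let $\delta=v/(2\sqrt n)$, and note that $v\le1$. Theorem~\ref{thm:one} gives $\omega(n^{-1/2})\le\sqrt{2/v}\,\omega(\delta)$. Choose $h_1$ feasible for $\omega(\delta)$ with
\[
\|h_1-h_0\|_2\ge\omega(\delta)/\sqrt2\ge\tfrac{\sqrt v}2\,\omega(n^{-1/2}).
\]
Write $r=\rho(O,h_1(X))$ and $F=\EE[r\mid Z]$. Put $q=1$ where $F=0$, and elsewhere put
\[
q=1+\frac{|F|\,\ind\{rF<0\}}{\EE[\,|r|\ind\{rF<0\}\mid Z]}.
\]
Then $\EE[qr\mid Z]=0$ and $1\le q\le1+|F|/v$. Define $dP_1/dP=q/\EE[q\mid Z]$. Under $P_1$, the function $h_1$ solves \eqref{eq:model}. Also $|dP_1/dP-1|\le|F|/v$, so $\chi^2(P_1,P)\le1/(4n)$. The total variation distance between the product laws is at most $\frac12\sqrt{e^{1/4}-1}<\frac13$. No function is at distance less than $\|h_1-h_0\|_2/2$ from both $h_0$ and $h_1$. The two error probabilities therefore sum to at least $2/3$. \qed

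\section{Proofs for Section~\ref{sec:quantile}}

\subsection{Proof of Proposition~\ref{prop:norm}}

For a constant $t$, we have $\Fcal(h_0+t)=\frac12-\Phi(t)$ and $\|h_0+t\|_2^2-\|h_0\|_2^2=2\mu t+t^2$. For $0<t\le1$, mix $h_0+t$ and $h_0-\mu$ in the ratio
\[
r_t=\frac{\Phi(\mu)-1/2}{\Phi(t)-1/2}
\]
to one. The mixed moment is zero. The mixed change in squared norm has the sign of $r_t(2\mu t+t^2)-\mu^2$. As $t\downarrow0$, this tends to $2\mu\sqrt{2\pi}\{\Phi(\mu)-\frac12\}-\mu^2$, which is negative because $\mu\ge\sqrt{2\pi}$. Fix a small $t$ and apply Lemma~\ref{lem:patch} to $\rho$ and $a^2$. \qed

\subsection{Proof of Theorem~\ref{thm:quantile}}

Let $D=\EE[W-g(Z)\mid X,Y]$, and let $E$ be the event that $\ind\{Y\le h(X)\}\ne\ind\{Y\le h_0(X)\}$. The difference of the two indicators is $\sgn(\varepsilon)\ind_E$ almost surely. Therefore
\[
L(h,g)-L(h_0,g)=\EE[\sgn(\varepsilon)D\ind_E]\ge\kappa\,\EE[|\varepsilon|\ind_E]-e_\kappa(g).
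\]
The interval between $h_0(X)$ and $h(X)$ lies in $A$. Integrating over it gives $\EE[|\varepsilon|\ind_E\mid X]\ge\frac12\underline f(X)\{h(X)-h_0(X)\}^2$. This proves \eqref{eq:growth}. Lemma~\ref{lem:basic}, which does not use boundedness of $c$, gives the second claim. \qed

\subsection{Proof of Proposition~\ref{prop:designs}}

(a) The map $y\mapsto\EE[g_0(Z)\mid X=x,Y=y]$ is nonincreasing and equals $h_0(x)$ at $y=h_0(x)$. So $Y-\EE[g_0(Z)\mid X,Y]$ is at least $\varepsilon$ when $\varepsilon>0$, and at most $\varepsilon$ when $\varepsilon<0$.

(b) The map $x\mapsto k(x,S)-h_0(x)$ is an increasing bijection of $\RR$, so $(S,\varepsilon)$ determines $(X,Y)$. The converse holds because $k$ is strictly monotone in $S$. By independence, $\EE[g(Z)\mid X,Y]=\EE[g(Z)\mid S]$. Let $X^*$ be the equilibrium price at $\varepsilon=0$. If $\varepsilon>0$, then $X>X^*$ and $Y-Y^*\ge k_0(X-X^*)$. Hence
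\[
\varepsilon=Y-Y^*+h_0(X^*)-h_0(X)\le(1+k_1/k_0)(Y-Y^*).
\]
The case $\varepsilon<0$ is symmetric, so $\sgn(\varepsilon)(Y-Y^*)\ge2\kappa|\varepsilon|$. Put $r(S)=Y^*-\EE[g(Z)\mid S]$. Then
\[
e_\kappa(g)\le\EE\big[(|r(S)|-\kappa|\varepsilon|)_+\big]\le\bar f\,\EE[r(S)^2]/\kappa,
\]
where the last step integrates over $\varepsilon$ for fixed $S$.

(c) Conditioning on $(X,Y)$ is the same as conditioning on $(X,\varepsilon)$. So $\EE[X-g_0(Z)\mid X,Y]=\kappa\varepsilon$. \qed

\subsection{Proof of Corollary~\ref{cor:entropy}}

(i) Let $|W|,|g|\le B$. Choose $K\ge1$ so that, for $\epsilon\le1$, $\Hcal$ has an $\epsilon$-net and $\Gcal$ has a $B\epsilon$-net, each of log-cardinality at most $K\epsilon^{-\beta}$. Let $\epsilon_j=2^{-j}$. Write $\phi=(W-g(Z))(\ind\{Y\le h(X)\}-\tau)$, and let $\phi_j$ be the same function at the net points $(h_{(j)},g_{(j)})$ of level $\epsilon_j$. Below, $C$ depends only on $\beta$ and the density bound.

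Each difference $\phi_j-\phi_{j-1}$ is bounded by $4B$. It has second moment at most $CB^2\epsilon_j$, since the conditional density is bounded. There are at most $\exp(4K\epsilon_j^{-\beta})$ such differences. By Bernstein's inequality, their expected maximum deviation is at most
\[
CBK\Big\{\sqrt{\epsilon_j^{1-\beta}/n}+\epsilon_j^{-\beta}/n\Big\}.
\]
The same bound with $j=0$ holds for the functions $\phi_0$. At the last level $N$,
\[
|\phi-\phi_N|\le B\epsilon_N+2B\,\ind\{|Y-h_{(N)}(X)|\le\epsilon_N\}.
\]
The right side has mean at most $CB\epsilon_N$, and its maximum deviation obeys the preceding bound with $j=N$. Take $\epsilon_N\asymp n^{-1/(1+\beta)}$ and sum over levels. We get $\EE\Delta_n\le CBKr_n$, where $r_n$ is $n^{-1/2}$, $n^{-1/2}\ln n$ or $n^{-1/(1+\beta)}$ in the three cases. Theorem~\ref{thm:quantile} gives the claim.

(ii) Multiply every $\phi$ by $\ind\{|X|,|Z|\le C_0\sqrt{\ln n}\}$. For large $C_0$, normal tails show that this changes $\EE\Delta_n$ by $o(n^{-1/2})$. The argument above applies to the truncated functions with $\beta=1$ and $B,K=O(\sqrt{\ln n})$. Hence $\EE\Delta_n=O(n^{-1/2}\ln^2n)$. Finally, $\underline f$ is bounded away from zero on compact intervals. \qed

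\subsection{Proof of Theorem~\ref{thm:lower}}

Let $X=(X_1,V)$, $Z=(Z_1,V)$ and $A=[-\frac12,\frac12]$. Under a reference law, let $X_1$ and $Y$ be uniform on $[-1,1]$, $Z_1$ uniform on $\{\pm1\}$ and $V$ uniform on $\{1,\dots,m\}$, all independent. Put
\[
\sigma=\tfrac14(m/n)^{1/4},\qquad u=\frac{2\sigma^2}{1-\sigma^2}\le\frac2{15}.
\]
For $\theta\in\{\pm1\}^m$, define a density with respect to the reference law, a target and a multiplier by
\[
p_\theta=1+Z_1\{\sigma\sgn(X_1)+\theta_VuY\},\qquad
h_\theta=\theta_V\sigma\sgn(X_1),\qquad g_\theta=\frac{\theta_VZ_1}{1+u}.
\]
We have $p_\theta\ge0.6$. The marginal laws of $(X,Y)$ and of $Z$ are those of the reference law. In particular, $\underline f=1/2$. Direct integration gives
\[
P_\theta(Y\le h_\theta(X)\mid Z)-\tfrac12=Z_1\theta_V\Big\{\frac{\sigma^2}2-\frac{u(1-\sigma^2)}4\Big\}=0 .
\]
Also $\EE_\theta[Z_1\mid X,Y]=\sigma\sgn(X_1)+\theta_VuY$, so
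\[
Y-\EE_\theta[g_\theta(Z)\mid X,Y]=\frac{Y-h_\theta(X)}{1+u}.
\]
Thus $e_{1/2}(g_\theta)=0$. Take $\Hcal=\{h_\theta\}$ and $\Gcal=\{g_\theta\}$.

If $\theta$ and $\theta'$ differ in one coordinate, then $\chi^2(P_\theta,P_{\theta'})\le4u^2/(1.8m)\le11\sigma^4/m$. By Pinsker's inequality, the product laws are within $\sqrt{11/512}<1/2$ in total variation. Given $\hat h$, let $\hat\theta_v$ be the sign for which $\hat\theta_v\sigma\sgn(\cdot)$ is nearer to $\hat h(\cdot,v)$. Then
\[
\|\hat h-h_\theta\|_2^2\ge\frac{\sigma^2}m\sum_v\ind\{\hat\theta_v\ne\theta_v\}.
\]
Under the uniform prior on $\theta$, each coordinate is wrong with probability at least $1/4$. The average risk is therefore at least $\sigma^2/4=\frac1{64}\sqrt{m/n}$. \qed

\section{Proof for Section~\ref{sec:discussion}}

\subsection{Proof of Theorem~\ref{thm:atoms}}

Let $X=(X_1,V)$ and $Z=(Z_1,V)$. Here $X_1$ and $Z_1$ are uniform on $\{1,2\}$ and $V$ is uniform on $[0,1]$, all independent. Let $Y\in\{\pm1\}$ have $\EE[Y\mid X,Z]=\theta(V)$. The family consists of $\theta\equiv0$ and all Borel $\theta$ with $|\theta|\equiv1$. Take $A=[-3,3]$ and, up to fixed scale factors, $c=a^2$ and
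\[
\rho(O,a)=
\begin{cases}
\ind\{X_1=1\}\,a(a-1),&Z_1=1,\\
\ind\{X_1=2\}\,a+2\cdot\ind\{X_1=1\}(1-a)^2Y,&Z_1=2.
\end{cases}
\]
Fix $v$ and write $\mathbf a=(a_1,a_2)=(h(1,v),h(2,v))$. The two conditional moments at $v$ are proportional to
\[
F(\mathbf a)=\big(a_1(a_1-1),\ a_2+2\theta(v)(1-a_1)^2\big).
\]
The roots are $(1,0)$ and $(0,-2\theta(v))$.

If $\theta\equiv0$, the target is $h_0=0$. The Jacobian there is $\operatorname{diag}(-1,1)$, so the problem is regular and \eqref{eq:linear} has the solution $0$. The penalty constraint alone gives $\omega(\delta)^2\le C\delta$.

If $|\theta|\equiv1$, the target is $\mathbf a^*=(1,0)$ at every $v$. The Jacobian there is the identity. So the problem is regular, and \eqref{eq:linear} has a bounded solution that does not depend on $\theta$. We claim that, for an absolute constant $R$,
\[
\tfrac2{25}|\mathbf a-\mathbf a^*|^2\le|\mathbf a|^2-1+R|F(\mathbf a)|\qquad\text{on }A^2.
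\]
Near $\mathbf a^*$, this holds for large $R$ because $|F(\mathbf a)|\ge|\mathbf a-\mathbf a^*|/2$. Near the other root, $|\mathbf a|^2-1\ge2$, while the left side never exceeds $2$. On the remaining compact set, $|F|$ is bounded away from zero for both signs of $\theta(v)$. This proves the claim. Integrating over $v$ and using Cauchy--Schwarz gives $\omega(\delta)^2\le C\delta$ with an absolute constant.

Let $\Hcal$ consist of the two targets and $\Gcal$ of the two multipliers. The targets are $1/\sqrt2>2/3$ apart. Split $[0,1]$ into $3n^2$ equal intervals, and give $\theta$ an independent fair sign on each. If no two of $V_1,\dots,V_n$ share an interval, the outcomes are independent fair signs, as they are under $\theta\equiv0$. The mixture of sample laws is therefore within $1/3$ in total variation of the sample law under $\theta\equiv0$. The two error probabilities sum to at least $2/3$, so some law in the family has error probability at least $1/3$. \qed

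\end{document}
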